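\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\tr}[1]{\operatorname{Tr}\left(#1\right)}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sy}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{\LARGE\bf Continuous-time Quantum Error Correction\\ with Exact Filters of Minimal Dimension}
\author{Claude}
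\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-assisted feedback lets continuous-time quantum error correction run on a reduced filter, which propagates the $2^r$ syndrome populations of a code with $r$ independent checks. We determine how far this filter can be compressed, without approximation, by a smooth nonlinear system. Consider a stabilizer code initialized in the code space, with Pauli errors that generate all syndromes and a connected Tanner graph. The minimal number of real variables is $r(r+1)/2$ if the graph is a path or a cycle. For every other graph it is $2^r-1$, or $2^r-2$ under an explicit parity condition. In particular, the $n$-qubit bit-flip code with nearest-neighbor checks has an explicit and minimal filter on its $n(n-1)/2$ pair correlations. We also consider filters that follow the control Hamiltonians coherently. For a ring with an odd number $n$ of qubits and at least one inefficient detector, their minimal dimension is $4^{n-1}-1$. Driving the controls with unrecorded noise thus gives an exponential saving in the size of an exact filter.
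\end{abstract}

\section{Introduction}

In continuous-time quantum error correction (QEC), the checks of a code are measured weakly and permanently, and a feedback acts on the qubits while the signals come in \cite{ADL}. These signals are too noisy to be used directly. They are first processed by a \textit{filter}, a classical dynamical system that runs alongside the experiment. Its size is a basic cost of the scheme.

Without feedback, van Handel and Mabuchi \cite{vHM} showed that it is enough to propagate the populations of the syndrome subspaces; see also \cite{Moh}. Hamiltonian feedback couples the populations to coherences. Chase, Landahl and Geremia \cite{CLG} looked for a small exact filter in that case, did not find one, and proposed an approximation. Guatto, C\'ardenas-L\'opez and Motzoi \cite{GCM} recently computed linear closures of the moment equations. With all controls available, they obtain $14$ or $15$ nonconstant moments for the three-qubit code with two or three checks, and $495$ for the five-qubit code. Such counts do not by themselves bound nonlinear filters, since the state may be confined to a curved manifold. Sarlette, Elouard and Rouchon \cite{SER} study these manifolds with Lie brackets, and find at least $15$ directions for the whole density matrix of the three-qubit code under bit-flips. Smooth realizations of filters for oscillator models are studied in \cite{Em}.

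Cardona, Sarlette and Rouchon \cite{CSR} avoid the coherences by driving the controls with Brownian motions that the filter does not record. For the three-qubit bit-flip code, this \textit{noise-assisted feedback} runs on an exact filter with three variables, and they propose to extend the approach to larger codes. The direct extension has $2^r-1$ variables for $r$ independent checks.

In this paper we find the smallest dimension of a smooth exact filter for this scheme, for stabilizer codes under Pauli noise initialized in the code space. The three variables of \cite{CSR} can be read as $2^{n-1}-1$ populations or as $n(n-1)/2$ pair correlations. For bit-flip codes on a ring or a chain, the second reading gives the minimal filter for every $n$. Among connected Tanner graphs, paths and cycles are the only ones to allow such a saving: as soon as one vertex has degree three or more, at most one of the $2^r-1$ variables can be removed. We then prove that the linear closure for coherent control admits no nonlinear reduction, under conditions that cover depolarizing noise, as well as odd rings and chains with an inefficient detector. For these rings the comparison is between $n(n-1)/2$ and $4^{n-1}-1$ variables.

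Several ideas are borrowed. Bounding realizations through a Lie algebra goes back to \cite{BC,Fl}. Our small filter is a continuous-time instance of the relation between repetition codes and planar Ising models \cite{DKLP}, whose boundary correlations are Pfaffians \cite{GBK}; free fermions are used for discrete-time decoding and simulation in \cite{BSV,SFK}. A division into polynomial and exponential cases is known for Lie algebras generated by Pauli strings \cite{ACEB,KWKB}. Our contribution is the exact value of the minimal filter dimension, with filters that attain it.

Section~\ref{sec:model} sets up the model and a general lower bound. Section~\ref{sec:reduced} constructs the filter for bit-flip codes and gives the minimal dimension for general codes. Section~\ref{sec:full} treats filters that track coherences.

\begin{rem}[Transvections over $\FF$]
Let $F$ be a finite-dimensional $\FF$-space with an alternating form $\sy{\cdot}{\cdot}$. Its radical $\operatorname{rad}F$ consists of the vectors orthogonal to all of $F$. To a basis $\mathcal B$ we attach three objects:
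\begin{itemize}
\item the graph joining $v,v'\in\mathcal B$ when $\sy{v}{v'}=1$;
\item the group $G_{\mathcal B}$ generated by the transvections $y\mapsto y+\sy{y}{v}v$, $v\in\mathcal B$;
\item the unique $Q:F\to\FF$ with $Q=1$ on $\mathcal B$ and $Q(y+y')=Q(y)+Q(y')+\sy{y}{y'}$.
\end{itemize}
A \textit{basic move} replaces $v\in\mathcal B$ by $v+v'$, where $v'$ is a neighbor of $v$. It preserves $G_{\mathcal B}$, $Q$ and the connectedness of the graph \cite[Section 3]{Se}. We write $\mathsf E_6$ for the tree with three arms of lengths $1,2,2$. We will use the following result of Brown and Humphries and of Janssen.

\begin{thm}[{\cite{BH,Ja}, see \cite[Theorems 3.3 and 3.7]{Se}}]\label{thm:E6}
If the graph of $\mathcal B$ is connected and has an induced subgraph $\mathsf E_6$, then $G_{\mathcal B}$ acts transitively on $\{y\in F\setminus\operatorname{rad}F:\ Q(y)=1\}$.
\end{thm}
\end{rem}

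\section{Continuous-time dynamics of a monitored stabilizer code}\label{sec:model}

The \textit{checks} $S_1,\dots,S_m\neq I$ are commuting Hermitian Pauli strings on $n$ qubits. They generate a group of order $2^r$ that does not contain $-I$, and their joint $+1$ eigenspace is the code space. The \textit{errors} $E_1,\dots,E_\ell$ are Hermitian Pauli strings, which also serve as control Hamiltonians. With $\cD_G(\rho)=G\rho G-\rho$ and $\cM_G(\rho)=G\rho+\rho G-2\tr{G\rho}\rho$, the model is
\begin{align}
d\rho&=\sum_k\Big(\Gamma_k\cD_{S_k}(\rho)dt+\tfrac{h_k}{2}\cM_{S_k}(\rho)dW_k\Big)+\sum_j\Big(\gamma_j\cD_{E_j}(\rho)dt-i[E_j,\rho]\circ dv_j\Big),\label{eq:full}\\
dY_k&=h_k\tr{S_k\rho}dt+dW_k,\qquad h_k=2\sqrt{\eta_k\Gamma_k}.\nonumber
\end{align}
The $W_k$ are independent Brownian motions, the $v_j$ are control inputs, and $\circ$ denotes Stratonovich integration. Unless stated otherwise, $\Gamma_k>0$, $\gamma_j>0$ and $0<\eta_k\le1$.

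\subsection{Full and reduced filters}

Equation \eqref{eq:full}, driven by the signals $Y_k$ and $v_j$, is the \textit{full filter}. Noise-assisted feedback takes $dv_j=\sigma_j\,dB_j$, with further independent Brownian motions $B_j$ and bounded gains $\sigma_j$ adapted to $Y$. Conditioning on $Y$ alone gives the \textit{reduced filter} of \cite{CSR}. It is \eqref{eq:full} without the terms in $dv_j$, and with $\gamma_j$ replaced by
$$\lambda_j=\gamma_j+\sigma_j^2 .$$

Label the syndrome subspaces by $x\in V=\FF^r$, the code space being $x=0$. The check $S_k$ has eigenvalue $(-1)^{b_k\cdot x}$ on subspace $x$, where the $b_k$ are nonzero and span $V$. The error $E_j$ maps subspace $x$ to subspace $x+a_j$. We assume throughout that
$$\textit{the } a_j \textit{ are nonzero and span } V.$$
For a reduced filter started in the code space, this only discards undetectable errors and syndromes that are never populated.

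On $\RR^V$ with basis $(\delta_x)$, define $\sX^a\delta_x=\delta_{x+a}$ and $\sZ^b\delta_x=(-1)^{b\cdot x}\delta_x$. We use the usual linear form of the filtering equations, omitting drift terms proportional to the state since they disappear on normalization. The populations of the reduced filter are then $p=q/\tau(q)$, where $\tau(q)=\sum_xq_x$ and
\begin{equation}\label{eq:zakai}
dq=\sum_j\lambda_j\sX^{a_j}q\,dt+\sum_kh_k\sZ^{b_k}q\circ dY_k .
\end{equation}

For the full filter, we identify Pauli strings up to phase with vectors of $\FF^{2n}$. Products are written additively, the identity is $0$, and $\sy{P}{G}=1$ means that $P$ and $G$ anticommute. Checks and errors are together called \textit{generators}. We give checks the \textit{type} $\kappa=1$ and errors the type $\kappa=0$. A generator $G$ is \textit{active} at $P$ if $\sy{P}{G}+\kappa(G)=1$. Let $\cP$ be the set of strings reached from $0$ by moves $P\to P+G$ with $G$ active at $P$.

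The unnormalized moments $q_P$, $P\in\cP$, obey a closed equation:
\begin{equation}\label{eq:moments}
dq=\operatorname{diag}(\mu)\,q\,dt+\sum_kh_kN_{S_k}q\circ dY_k+2\sum_jN_{E_j}q\circ dv_j,\qquad \tau(q)=q_0 .
\end{equation}
Here $N_{S_k}$ and $N_{E_j}$ represent $\frac12\{S_k,\cdot\}$ and $-\frac i2[E_j,\cdot]$. Thus $(N_Gq)_P=\pm q_{P+G}$ if $G$ is active at $P$, and $(N_Gq)_P=0$ otherwise. After the It\=o correction, the drift is
\begin{equation}\label{eq:mu}
\mu(P)=\sum_G\nu_G(-1)^{\sy{P}{G}},\qquad \nu_{E_j}=\gamma_j,\quad \nu_{S_k}=(1-\eta_k)\Gamma_k ,
\end{equation}
where the sum runs over the generators.

\subsection{A lower bound for exact filters}

Fix the initial quantum state. An \textit{exact filter of dimension $d$} is a system
\begin{equation}\label{eq:xi}
d\xi=f_0(t,\xi,\sigma)\,dt+\sum_kf_k(t,\xi)\circ dY_k+\sum_jg_j(t,\xi)\circ dv_j
\end{equation}
on an open subset of $\RR^d$, with an initial point and readout functions $\theta_k$, such that almost surely
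$$\theta_k(t,\xi_t)=\tr{S_k\rho_t}\qquad\text{for all }t\ge0\text{ and all }k.$$
All coefficients and readouts are $C^\infty$.

For an exact \textit{reduced} filter, the $g_j$ are absent and the equality must hold for all bounded adapted gains. For an exact \textit{full} filter, the argument $\sigma$ is absent and the equality must hold for one of two classes of inputs:
\begin{itemize}
\item $dv_j=u_j\,dt$, for all deterministic piecewise constant $u$; or
\item $dv_j=\sigma_j\,dB_j$, for some fixed constants $\sigma_j>0$.
\end{itemize}
Our results are the same for both classes.

With constant gains, both \eqref{eq:zakai} and \eqref{eq:moments} have the form
$$dq=M_0q\,dt+\sum_kM_kq\circ dY_k+\sum_jK_jq\circ dv_j .$$
Let $\fl$ be the smallest real Lie algebra that contains all $M_k$ ($k\ge1$) and $K_j$, and is stable under $[M_0,\cdot]$.

\begin{lem}\label{lem:rank}
For any initial state, the dimension of an exact filter satisfies
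$$d\ \ge\ \min_{q\ne0}\ \dim(\fl q+\RR q)-1 .$$
For a reduced filter, exactness at a single constant value of the gains is enough.
\end{lem}

\begin{proof}
Call two smooth functions $\theta(t,\xi)$ and $\varphi(q)$, the latter defined on $\{\tau>0\}$, \textit{matched} if $\theta(t,\xi_t)=\varphi(q_t)$ for all $t$, almost surely, for every input considered. Write $\cL_M\varphi(q)=D\varphi(q)Mq$. Say that a vector field $L$ in the variables $(t,\xi)$ \textit{follows} the matrix $M$ if $(L\theta,\cL_M\varphi)$ is matched whenever $(\theta,\varphi)$ is.

For a matched pair, the semimartingale $\theta(t,\xi_t)-\varphi(q_t)$ vanishes. Its covariation with $Y_k$ has the continuous density $f_k\cdot\nabla\theta-\cL_{M_k}\varphi$, so $f_k\cdot\nabla$ follows $M_k$. For Brownian inputs, $g_j\cdot\nabla$ follows $K_j$ for the same reason. The Stratonovich integrals then cancel, and the terms in $dt$ show that $\partial_t+f_0\cdot\nabla$ follows $M_0$.

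For piecewise constant inputs, the terms in $dt$ give the corresponding identity for $\partial_t+(f_0+\sum u_jg_j)\cdot\nabla$ and $M_0+\sum u_jK_j$ while the value $u$ is applied. The input can be switched to any value at time $t$ without changing the past. By continuity the identity holds at time $t$ for every $u$, and we reach the same conclusions.

We have $[\cL_M,\cL_{M'}]=\cL_{[M',M]}$. Hence the matrices followed by some vector field without $\partial_t$ component form a Lie algebra, stable under $[M_0,\cdot]$. This algebra contains $\fl$.

Let $\mathcal O$ be the space of linear forms $o$ such that $o/\tau$ is matched with some smooth function. It contains $\tau$ and $\tau K_j=0$. It contains $\tau M_k$, because $\tau M_k/\tau=h_k\tr{S_k\rho}$. The identity
$$\frac{oM}{\tau}=\cL_M\Big(\frac o\tau\Big)+\frac o\tau\,\frac{\tau M}{\tau}$$
shows that $\mathcal O$ is stable under $o\mapsto oM_k$ and $o\mapsto oK_j$. So $\mathcal O$ is the whole dual space. Indeed, it contains all characters $\tau\sZ^b$ in the reduced case, and all coordinates $q_P$ in the full case.

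Thus $q/\tau(q)$ is matched with a smooth map $\Theta(t,\xi)$. Applying the vector fields that follow a basis of $\fl$, we see that the range of $D_\xi\Theta(t,\xi_t)$ contains the vectors
$$Mq_t-\frac{\tau(Mq_t)}{\tau(q_t)}\,q_t,\qquad M\in\fl .$$
They form the projection of $\fl q_t$ along $q_t$, of dimension $\dim(\fl q_t+\RR q_t)-1$. The range has dimension at most $d$.
\end{proof}

\section{Minimal reduced filters for noise-assisted feedback}\label{sec:reduced}

\subsection{Filter design for bit-flip codes}

The \textit{ring} of $n\ge2$ qubits has errors $E_j=X_j$ and checks $S_k=Z_kZ_{k+1}$, for $1\le j,k\le n$, where the index $n+1$ means $1$. The \textit{chain} omits $S_n$. The model of \cite{CSR} is the ring with $n=3$.

For $J\subseteq\{1,\dots,n\}$ of even size, let $s_J$ be the mean of $\prod_{j\in J}Z_j$ under the reduced filter. We write $s_{ij}=s_{ji}$ for pairs and set $s_{ii}=1$. The notation $\Pf(A_{ij})_{i<j}$ stands for the Pfaffian of the antisymmetric matrix with these entries above the diagonal.

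\begin{thm}\label{thm:ring}
Consider the ring initialized in the code space, with any $h_k\ge0$ and any bounded adapted rates $\lambda_j\ge0$. At all times,
\begin{equation}\label{eq:pf}
s_J=\Pf(s_{ij})_{i<j,\ i,j\in J}.
\end{equation}
The $n(n-1)/2$ pair correlations obey the closed It\=o equations
\begin{equation}\label{eq:pairs}
ds_{ij}=-2(\lambda_i+\lambda_j)s_{ij}\,dt+\sum_{k=1}^n\epsilon_{ijk}h_k\big(s_{ik}s_{j,k+1}-s_{i,k+1}s_{jk}\big)\big(dY_k-h_ks_{k,k+1}dt\big)
\end{equation}
for $i<j$, where $\epsilon_{ijk}=1$ if $i\le k<j$ and $\epsilon_{ijk}=-1$ otherwise.
\end{thm}

\begin{proof}
By \eqref{eq:zakai}, $s_J=m_J/m_\emptyset$ with $m_\emptyset>0$ and
$$dm_J=-2\sum_{j\in J}\lambda_j\,m_J\,dt+\sum_kh_k\,m_{J\triangle\{k,k+1\}}\circ dY_k,\qquad m_J(0)=1 .$$
Put $\psi=\sum_Jm_Je_J$ in the exterior algebra of $\RR^n$, where $e_J$ is the wedge product of the $e_j$, $j\in J$, in increasing order. Let $\varepsilon_j$ be the left product by $e_j$, and let $\iota_j$ be the corresponding contraction. Then
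$$(\varepsilon_k+\iota_k)e_J=(-1)^{|J\cap[1,k-1]|}e_{J\triangle\{k\}},\qquad(\varepsilon_k-\iota_k)e_J=(-1)^{|J\cap[1,k]|}e_{J\triangle\{k\}}.$$
Since $\psi$ has only even degrees, it follows that
$$d\psi=-2\sum_j\lambda_j\varepsilon_j\iota_j\psi\,dt+\sum_k\pm h_k(\varepsilon_k-\iota_k)(\varepsilon_{k+1}+\iota_{k+1})\psi\circ dY_k ,$$
with the minus sign only for $k=n$.

Let $\mathcal G$ be the set of elements $c\exp\omega$, where $c>0$ and $\omega=\sum_{i<j}A_{ij}e_i\wedge e_j$. The coefficient of $e_J$ in $\exp\omega$ is $\Pf(A_{ij})_{i<j,\ i,j\in J}$. Hence $\mathcal G$ is a graph over the components of degrees $0$ and $2$, and a closed submanifold of $\{m_\emptyset>0\}$. Its tangent vectors at $c\exp\omega$ are the elements $(c'+\omega')\wedge\exp\omega$, with $c'$ a scalar and $\omega'$ of degree two.

For $\alpha$ of degree one, we have
$$\iota_j\exp\omega=(\iota_j\omega)\wedge\exp\omega,\qquad \iota_j(\alpha\wedge\exp\omega)=(\iota_j\alpha-\alpha\wedge\iota_j\omega)\wedge\exp\omega .$$
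So any product of two operators among the $\varepsilon_j,\iota_j$ maps $\exp\omega$ to a tangent vector. All vector fields in the Stratonovich equation for $\psi$ are therefore tangent to $\mathcal G$. The initial value lies in $\mathcal G$, because a Pfaffian whose upper entries all equal $1$ is $1$. Thus $\psi$ stays in $\mathcal G$, which proves \eqref{eq:pf}.

In the It\=o equation for $s_{ij}$, the coefficient of $dY_k-h_ks_{k,k+1}dt$ is $h_k(s_{\{i,j\}\triangle\{k,k+1\}}-s_{ij}s_{k,k+1})$. If the two pairs meet, this is the coefficient in \eqref{eq:pairs} by the convention $s_{ii}=1$. If they are disjoint, it follows from the case $s_{\{a,b,c,d\}}=s_{ab}s_{cd}-s_{ac}s_{bd}+s_{ad}s_{bc}$, $a<b<c<d$, of \eqref{eq:pf}.
\end{proof}

The populations are linear combinations of the $s_J$. Any noise-assisted feedback law based on populations can therefore run on \eqref{eq:pairs}, whose right-hand side costs $O(n^3)$ operations. The chain is the case $h_n=0$.

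\subsection{Minimal dimension for general codes}

Equip $V\times V$ with the form $\sy{(a,b)}{(a',b')}=a\cdot b'+a'\cdot b$. The vertices of the \textit{Tanner graph} $\cT$ are the distinct vectors among the $(a_j,0)$ and $(0,b_k)$, and two vertices are joined when they pair to $1$. In other words, errors with the same syndrome are merged, and each error is joined to the checks that detect it.

We call the model \textit{orthogonal} if there exist $u,w\in V$ with
\begin{equation}\label{eq:orth}
u\cdot a_j=1\ \text{ for all }j,\qquad b_k\cdot w=1\ \text{ for all }k,\qquad u\cdot w=0 .
\end{equation}
This says that some stabilizer detects every error, that some syndrome violates every check, and that this stabilizer equals $+1$ on this syndrome.

\begin{thm}\label{thm:main}
Let $\cT$ be connected, and let the initial state lie in the code space. The minimal dimension of an exact reduced filter is
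$$D=\begin{cases}r(r+1)/2&\text{if $\cT$ is a path or a cycle},\\ 2^r-2&\text{if $\cT$ has a vertex of degree $\ge3$ and the model is orthogonal},\\ 2^r-1&\text{otherwise}.\end{cases}$$
If $\cT$ is not connected, the minimal dimension $D$ is the sum of these values over its components.

The dimension $D$ is attained by a filter that returns all the populations. The lower bound $d\ge D$ holds for every initial state, even if exactness is required only at one constant value of the gains.
\end{thm}

\begin{proof}
We first construct the filters, then turn the lower bound into a counting problem, and finally count. Until the last step, $\cT$ is connected.

\medskip\noindent\textit{Step 1: upper bounds.} The populations give a filter of dimension $2^r-1$.

In the orthogonal case, the matrix $R=\sZ^u\sX^w$ anticommutes with all the symmetric matrices $\sX^{a_j}$ and $\sZ^{b_k}$. Hence $q^\top Rq$ is constant along \eqref{eq:zakai}. It vanishes at $q=\delta_0$ because $w\neq0$. Using $u\cdot w=0$, we obtain
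\begin{equation}\label{eq:quadric}
2p_0p_w=-\sum_{x\ne0,w}(-1)^{u\cdot x}p_xp_{x+w}.
\end{equation}
Variation of constants in \eqref{eq:zakai} shows that $p_0>0$ at all times. The ratios $p_x/p_0$, $x\ne0$, obey a closed polynomial system, from which \eqref{eq:quadric} eliminates $p_w/p_0$. This leaves $2^r-2$ variables.

Let $\cT$ be a path or a cycle. The map $x\mapsto(b_k\cdot x)_k$ identifies $V$ with the column space of the matrix $(b_k\cdot a_j)$. So $\cT$ determines \eqref{eq:zakai} up to the values of the rates, once repeated errors and repeated checks are combined. A cycle has even length $2n$ and is the graph of the ring of $n$ qubits. A path is obtained from such a cycle by deleting one vertex or two adjacent vertices, which amounts to setting at most one $\lambda_j$ and at most one $h_k$ to zero. In the ring, any $n-1$ of the $a_j$ form a basis of $V$, and so do any $n-1$ of the $b_k$. Hence $r=n-1$ in all these cases, and Theorem~\ref{thm:ring} gives a filter of dimension $r(r+1)/2$.

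\medskip\noindent\textit{Step 2: reduction to counting.} Fix constant gains and write $M_0=\sum_a\Lambda_a\sX^a$, where $a$ runs over the distinct $a_j$ and $\Lambda_a>0$. The commuting maps $\Pi_k=\frac14[\sZ^{b_k},[\sZ^{b_k},\cdot]]$ send $\sX^a$ to $\sX^a$ if $a\cdot b_k=1$, and to $0$ otherwise. Since the $b_k$ span $V$,
$$\prod_{k:\,a\cdot b_k=0}(1-\Pi_k)\prod_{k:\,a\cdot b_k=1}\Pi_k\,(M_0)=\Lambda_a\sX^a .$$
The second product is not empty, so the left side lies in $\fl$. Thus $\fl$ is generated by the $\sX^{a_j}$ and $\sZ^{b_k}$. It is spanned by the matrices $\sX^a\sZ^b$ with $(a,b)\in\Delta$, where $\Delta$ is the smallest set that contains the vertices of $\cT$, and contains $y+y'$ whenever $y,y'\in\Delta$ and $\sy{y}{y'}=1$. Put
$$A=\{a\ne0:\ (a,b)\in\Delta\text{ for some }b\}.$$
Then $\dim(\fl\delta_x+\RR\delta_x)=|A|+1$ for every $x$.

Given $q\ne0$, choose $x$ with $q_x\ne0$. The diagonal matrix $H=\sum_k(-1)^{b_k\cdot x}\sZ^{b_k}\in\fl$ has a simple largest eigenvalue, with eigenvector $\delta_x$. So the line through $q'=e^{tH}q$ tends to the line through $\delta_x$ as $t\to\infty$. The number $\dim(\fl q'+\RR q')$ does not depend on $t$, because $e^{tH}$ normalizes $\fl$, and a rank cannot increase in a limit. Hence $\dim(\fl q+\RR q)\ge|A|+1$. Lemma~\ref{lem:rank} gives $d\ge|A|$.

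\medskip\noindent\textit{Step 3: paths and cycles.} Take $r$ consecutive error vertices $a_1,\dots,a_r$, which are linearly independent by Step~1. The sum of all vertices on the subpath from $a_i$ to $a_j$ lies in $\Delta$, since each new vertex pairs to $1$ with the sum of the previous ones. So $A$ contains the $r(r+1)/2$ vectors $a_i+\dots+a_j$, $i\le j$.

\medskip\noindent\textit{Step 4: a vertex of degree at least three.} Let $F$ be the $\FF$-space having the vertices of $\cT$ as a formal basis $\mathcal B$, with the form given by adjacency. The natural map $\phi:F\to V\times V$ is onto and preserves the forms, so its kernel is $\operatorname{rad}F$.

Let the vertex $c$ have neighbors $v_1,v_2,v_3$. Their images under $\phi$ are distinct and pair to $1$ with $\phi(c)$, hence are linearly independent. The images of the vertices on the side of $c$ span the opposite copy of $V$. Their adjacency patterns to $(v_1,v_2,v_3)$ therefore span $\FF^3$. Choose two of them, $c_1$ and $c_2$, whose patterns form a basis together with $\mathbf 1=(1,1,1)$. After renumbering the $v_i$, the pattern of $c_i$ is $e_i$ or $e_i+\mathbf 1$.

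If the pattern of $c_i$ is $e_i+\mathbf 1$, make the three basic moves
$$c_i\ \to\ c_i+v_3\ \to\ c_i+v_3+c\ \to\ c_i+v_3+c+v_i .$$
The new vector has pattern $e_i$ and is orthogonal to $c$. It is also orthogonal to $c_{3-i}$, whether or not the latter has been replaced. The six vectors now induce the tree $\mathsf E_6$, with center $c$ and arms $v_3$, $v_1c_1$, $v_2c_2$. Since $\Delta$ is stable under the transvections along the vertices, Theorem~\ref{thm:E6} gives
$$\Delta\supseteq\phi\big(\{y\notin\operatorname{rad}F:\ Q(y)=1\}\big).$$

If $Q$ does not vanish on $\operatorname{rad}F$, every nonzero vector of $V\times V$ has a preimage with $Q=1$, and $|A|=2^r-1$. Otherwise $Q$ descends to $V\times V$, where it differs from $a\cdot b$ by a linear form:
$$Q(a,b)=b\cdot(a+w)+u\cdot a .$$
Since $Q=1$ on the vertices, $u$ and $w$ satisfy the first two conditions of \eqref{eq:orth}. The equation $Q(a,b)=1$ has a solution $b$ for every $a\ne w$, and also for $a=w$ if $u\cdot w=1$. So $|A|\ge2^r-2$ always, and $|A|=2^r-1$ if the model is not orthogonal.

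\medskip\noindent\textit{Step 5: several components.} The checks of one component vanish on the errors of all the others, and the $b_k$ span $V$. So $V$ is the direct sum of the spans of the errors of each component. The solution of \eqref{eq:zakai} from $\delta_0$ is a tensor product over the components, and $A$ is the disjoint union of their sets. Both bounds therefore add.
\end{proof}

\subsection{Examples and finite precision}

Theorem~\ref{thm:main} gives the following values. The five-qubit and Shor codes are measured through their standard generators.

\begin{center}
\begin{tabular}{llcc}
\hline
Checks & Errors & $r$ & $D$\\
\hline
ring or chain of $n$ qubits & $X_j$ & $n-1$ & $n(n-1)/2$\\
all pairs $Z_iZ_j$, $n\ge4$ & $X_j$ & $n-1$ & $2^{n-1}-1$\\
five-qubit code & $X_j,Y_j,Z_j$ & $4$ & $15$\\
Shor code & $X_j,Z_j$ & $8$ & $12$\\
Shor code & $X_j,Y_j,Z_j$ & $8$ & $255$\\
all plaquettes of the $L\times L$ torus, $L\ge3$ odd & $X_j$ & $L^2-1$ & $2^r-1$\\
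all plaquettes of the $L\times L$ torus, $L\ge4$ even & $X_j$ & $L^2-1$ & $2^r-2$\\
\hline
\end{tabular}
\end{center}

Three checks with product $I$ rule out $w$, and three errors with product proportional to $I$ rule out $u$. Without the errors $Y_j$, the graph of the Shor code consists of four three-qubit chains. On the even torus, $u$ is one color of a checkerboard, and \eqref{eq:quadric} is a conservation law of the filter. The first line shows in particular that the three variables of \cite{CSR} cannot be reduced to two.

The number $D$ also limits devices that are not smooth.

\begin{cor}\label{cor:bits}
Fix constant gains, an initial state in the code space and $t>0$. There is $c>0$, depending on these data and on the model, with the following property. Let $0<\epsilon<1$. If an estimate of $p_t$ takes at most $K$ values, and is within $\epsilon$ of $p_t$ with probability at least $1/2$, then $K\ge c\,\epsilon^{-D}$.
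\end{cor}

\begin{proof}
Since $M_0\in\fl$, the line through $q_t$ stays on the orbit of $\RR\delta_0$ under the connected Lie group of $\fl$. This orbit is an immersed manifold of dimension $|A|\ge D$. Along it, the noise vector fields and their iterated brackets with each other and with the drift span every tangent space. Under this condition, H\"ormander's theorem \cite{Ho} states that the law at time $t$ has a density on the orbit when $Y$ is a Brownian motion. By Girsanov's theorem, the same holds under the physical law.

Choose a compact subset of the orbit, contained in $\{\tau\ne0\}$, that has probability at least $3/4$ and on which the density is bounded. Its intersection with any $\epsilon$-ball has probability at most $C\epsilon^D$. Hence $KC\epsilon^D\ge1/4$.
\end{proof}

\section{On the cost of tracking coherences}\label{sec:full}

We now let the filter follow the control inputs. The normalized moments in \eqref{eq:moments} give an exact full filter of dimension $|\cP|-1$. In view of Theorem~\ref{thm:ring}, one could hope for much smaller nonlinear coordinates, at least for the ring. The next result excludes them.

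\begin{thm}\label{thm:full}
Let $\cT$ be connected, and assume one of the following:
\begin{itemize}
\item[(a)] $\eta_k<1$ for some $k$, and the identity is the only string of $\cP$ that commutes with all generators;
\item[(b)] the identity is the only Pauli string that commutes with all errors, as for depolarizing noise.
\end{itemize}
Then, for every initial state, the minimal dimension of an exact full filter is $|\cP|-1$.
\end{thm}

\begin{proof}
We show that the complexification $\fl_\CC$ contains all matrix units $e_{P,P'}$ with $P\ne P'$. It then contains all traceless matrices, so $\fl q=\RR^\cP$ for every $q\ne0$, and Lemma~\ref{lem:rank} concludes.

\medskip\noindent\textit{Step 1: symmetries.} For $(G,\kappa)\in\FF^{2n}\times\FF$, define the involution
$$\pi_{G,\kappa}(P)=P+(\sy{P}{G}+\kappa)\,G .$$
Let $\Psi$ be the group generated by the $\pi_{G,\kappa(G)}$, for $G$ a generator. The set $\cP$ is the orbit of $0$ under $\Psi$.

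The nonzero part of $N_G$ consists of off-diagonal $2\times2$ blocks on the pairs $\{P,P+G\}$. Their square is $1$ for a check and $-1$ for an error. Take $\zeta=i\pi/2$ or $\zeta=\pi/2$ respectively. Then $\exp(\zeta N_G)$ is the permutation matrix of $\pi_{G,\kappa(G)}$ times an invertible diagonal matrix, and conjugation by it preserves $\fl_\CC$. This has two consequences. First, $\Psi$ permutes the matrix units contained in $\fl_\CC$. Second, $\fl_\CC$ is stable under brackets with $\operatorname{diag}(\mu\circ g)$ for every $g\in\Psi$.

These brackets are simultaneously diagonal on matrix units, and $e_{P,P'}$ has the \textit{weight} $g\mapsto\mu(gP)-\mu(gP')$. So $\fl_\CC$ contains each weight component of each of its elements.

\medskip\noindent\textit{Step 2: typed strings.} Let $\widetilde\Delta$ be the smallest set that contains the pairs $(G,\kappa(G))$ of the generators and is closed under sums of two pairs whose strings anticommute. We call the second entry of a pair its type. A direct computation gives
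$$\pi_{G,\kappa}\,\pi_{H,\kappa'}\,\pi_{G,\kappa}=\pi_{G+H,\kappa+\kappa'}\qquad\text{when }\sy{G}{H}=1 ,$$
so every element of $\widetilde\Delta$ gives a map in $\Psi$. The elements of type $0$ give linear transvections, which preserve $\sy{\cdot}{\cdot}$ and generate a subgroup $\Psi_0$.

The anticommutation graph of $\widetilde\Delta$ is connected, because $\cT$ is connected and each sum anticommutes with its two terms. An induced path $y_1y_2y_3y_4$ can be shortened through $y_2+y_3$. Hence any two commuting elements have a common neighbor.

Call a string \textit{visible} if it lies in the $\Psi_0$-orbit of a generator $G$ with $\nu_G>0$. We claim that all strings of type $1$ in $\widetilde\Delta$ are visible under (a), and all those of type $0$ under (b).

If two checks $S,S'$ both detect an error $E$, then $(E+S+S',0)\in\widetilde\Delta$. The transvections along $E$ and then $E+S+S'$ send $S$ to $S+E$ and then to $S'$. So all checks lie in one $\Psi_0$-orbit $\Omega$, and $\Omega\times\{1\}\subseteq\widetilde\Delta$. The union of $\Omega\times\{1\}$ with the elements of type $0$ contains the generators and is closed under anticommuting sums. It therefore equals $\widetilde\Delta$. Under (a), some check has $\nu_{S_k}>0$, which proves the claim.

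Under (b), a string $H$ of type $0$ is nonzero, so it anticommutes with some error $E$. The transvections along $H$ and then $E$ send $E$ to $H$. Since $\nu_E>0$, the claim follows.

\medskip\noindent\textit{Step 3: one matrix unit for each check.} Let $S$ be a check. The units occurring in $N_S$ are the $e_{P,P+S}$ with $P\in\cP$ and $\sy{P}{S}=0$. Suppose that one of them has the same weight as $e_{0,S}$. For every $g\in\Psi_0$, formula \eqref{eq:mu} then gives
$$0=\mu(0)-\mu(gS)-\mu(gP)+\mu(gP+gS)=\sum_G\nu_G\big(1-(-1)^{\sy{gS}{G}}\big)\big(1-(-1)^{\sy{gP}{G}}\big).$$
All terms are nonnegative. Hence no visible string anticommutes with both $S$ and $P$.

Let $H$ be a string of $\widetilde\Delta$ that anticommutes with $S$. Then $H$ and $H+S$ occur with opposite types, so one of them is visible. Both anticommute with $S$, and $\sy{P}{S}=0$. Therefore $\sy{P}{H}=0$.

If instead $H$ commutes with $S$, take a common neighbor $H'$ of $H$ and $S$. Both $H'$ and $H+H'$ anticommute with $S$. By the previous case they commute with $P$, and again $\sy{P}{H}=0$.

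Thus $P$ commutes with all generators, and $P=0$ under either assumption. By Step~1, $e_{0,S}\in\fl_\CC$. Transposition negates weights and preserves the set of units in $N_S$, so $e_{S,0}\in\fl_\CC$ too.

\medskip\noindent\textit{Step 4: all matrix units.} Write $P\sim P'$ if $P=P'$, or if both $e_{P,P'}$ and $e_{P',P}$ lie in $\fl_\CC$. Taking brackets shows that this is an equivalence relation, and $\Psi$ permutes its classes. The map $\pi_{E_j,0}$ fixes $0$, and $\pi_{S_k,1}$ sends $0$ to $S_k\sim0$. So the class of $0$ is invariant under $\Psi$, and it equals $\cP$.
\end{proof}

\begin{cor}\label{cor:odd}
Let $n\ge3$ be odd and let $\eta_k<1$ for some $k$. The minimal dimension of an exact full filter is $4^{n-1}-1$ for the ring and $\binom{2n}{n-1}-1$ for the chain. For the five-qubit code with its standard checks and all single-qubit Pauli errors and controls, it is $495$, whatever the efficiencies in $(0,1]$.
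\end{cor}

\begin{proof}
List the generators of the chain as $G_1=X_1$, $G_2=Z_1Z_2$, $G_3=X_2$, \dots, $G_{2n-1}=X_n$. They are linearly independent. Encode $P=\sum_ic_iG_i$ injectively by the word
$$o=(0,0,1,1,0,0,\dots,1,1,0,0)+\sum_ic_i(e_i+e_{i+1})\ \in\FF^{2n}.$$
Then $o_i+o_{i+1}=\kappa(G_i)+\sy{P}{G_i}$. So $G_i$ is active exactly when $o_i\ne o_{i+1}$, and its move exchanges these two letters. The word of $P=0$ has $n-1$ ones. For the chain, $\cP$ therefore corresponds to all words with $n-1$ ones.

The ring has the additional check $Z_nZ_1=G_2+G_4+\dots+G_{2n-2}$. It is active when $o_1=o_{2n}$, and its move flips all the other letters. A word with $N$ ones becomes a word with $2n-2-N$ ones if $o_1=0$, and with $2n+2-N$ ones if $o_1=1$. The reachable values of $N$ are thus $n-1,\ n+3,\ n-5,\ n+7,\dots$, as long as they lie in $[0,2n]$. Hence
$$|\cP|=\sum_{\substack{1\le j\le n\\ j\text{ odd}}}\binom{2n}{n-j}=\frac12\sum_{N\text{ even}}\binom{2n}{N}=4^{n-1}.$$
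In both models, the only nontrivial string commuting with all generators is $X_1\cdots X_n$. Its word has $n+1$ ones and is not reachable, so (a) holds.

For the five-qubit code, (b) holds. Moves along errors change the nontrivial letters of a string freely. Moves along checks preserve the parity of the weight, since the checks have weight four and commute with the string. All supports of size four occur in the stabilizer group. All supports of size two are obtained by multiplying a check by a string with the same support that differs from it in two places. So $\cP$ consists of the $1+10\cdot3^2+5\cdot3^4=496$ strings of even weight.
\end{proof}

For $n=3$ and for the five-qubit code, these are the numbers $15$, $14$ and $495$ found by linear closure in \cite{GCM}. Under the assumptions of the corollary, no smooth nonlinear filter does better. The five-qubit case includes the model of \cite{CLG}, and confirms their expectation that it has no small exact filter.

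For a ring of nine qubits started in the code space, with an inefficient detector, the full filter needs $65535$ variables. The populations of the reduced filter take $255$, and the minimal reduced filter \eqref{eq:pairs} takes $36$.

\section{Conclusion}

We have determined how far the reduced filter of \cite{CSR} can be compressed exactly, for Pauli models initialized in the code space. Each component of the Tanner graph contributes a quadratic dimension if it is a path or a cycle. Any other component needs all of its independent populations, or all but one. On odd rings and chains with an inefficient detector, leaving the control noise unrecorded lowers the minimal dimension from exponential to quadratic. Instantaneous bit-flip kicks would also preserve \eqref{eq:pf}; noise-assisted feedback obtains the same saving with finite gains.

These lower bounds concern exact filtering, or the limit of high precision in Corollary~\ref{cor:bits}. They do not exclude small approximate filters that protect the logical information well, such as the one simulated in \cite{CLG}. The number of variables needed at a fixed accuracy is not determined here, nor is the minimal full filter outside assumptions (a) and (b).

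\end{document}
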